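\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{Heterogeneous sparsity and the direction of influence in linear quantile regression, with application to gene networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Genetic studies regress one expression trait on others in order to learn which genes influence it, although the regression could equally be run in reverse. It is shown that the linear quantile regression model determines the direction, outside an explicit list of exceptions. All bivariate densities with linear conditional quantiles in both directions are found, without smoothness, positivity or moment assumptions. Apart from independence and the normal law, they form one eight-parameter family, whose margins are Pearson laws and whose quantile lines touch a common, possibly degenerate, conic. For any number of genes, all recursive linear quantile models of a given distribution are characterized. If one regulator of a gene has no effect on an interval of quantile levels, then that gene has the same regulators and coefficients in all these models. A consistent ordering procedure is given, and a heterogeneously sparse effect is shown to be orientable when the dimension exceeds the sample size.
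\end{abstract}

\end{frontmatter}

\section{Introduction}

When gene expression is analyzed as a quantitative trait, the covariates are often traits of the same kind. For example, He et al.\ (2016) regressed the expression of PDGFRA in glioma patients on that of other genes, to find out which genes influence it. In such a study the response is chosen by the analyst. Any selected gene could have been regressed on PDGFRA instead, and for jointly normal data both regressions would be correct.

Quantile regression (Koenker and Bassett, 1978) allows the effect of a gene to change with the quantile level. He et al.\ drew attention to \emph{heterogeneous sparsity}, in which a coefficient is zero at some levels and nonzero at others. They developed a method, Het-QR, to detect this pattern, and suggested that it is informative about the biological mechanism. We ask whether it is informative about the most basic feature of a mechanism, its direction. Earlier work related to this question falls into two classes.

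The first class identifies direction by restricting the way noise enters the model. Shimizu et al.\ (2006) treated linear models with independent non-normal errors, and Peters et al.\ (2014) treated nonlinear additive noise. Zhang and Hyv\"arinen (2009) listed the reversible post-nonlinear models. For location-scale models, Immer et al.\ (2023) derived a differential equation that smooth reversible models must satisfy, and Xia et al.\ (2026) gave identifiability results and an estimator based on composite quantile regression. None of these models allows a covariate to be inactive at two levels and active at a third. Tagasovska et al.\ (2020) compared quantile scores in the two directions, and Chen et al.\ (2025) obtained identifiability when the quantile partial effect lies in a finite linear span. The linear quantile model has arbitrary coefficient functions and is not covered by these results.

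The second class asks which conditional specifications are compatible with a joint law; see Arnold et al.\ (2001), and Lu and Sun (2025) for count data. Ali et al.\ (2016) fitted a multiple quantile regression to every node of a graph and noted that a compatible law need not exist. A related literature characterizes the laws under which a given map preserves independence (Lukacs, 1955; Darroch and Ratcliff, 1971). Further maps of this kind were found by Matsumoto and Yor (2001), Koudou and Vallois (2012) and Hamza and Vallois (2016), and were unified by Sasada and Uozumi (2022). In our problem the map is itself unknown and involves four arbitrary functions.

In this paper, we solve the identification problem for linear quantile models that have a joint density. We list all pairs for which the model holds in both directions. We then describe all recursive linear quantile models of a given $p$-variate law, without a faithfulness assumption. It follows that heterogeneous sparsity in the regression of one gene determines the regulators of that gene, whatever the rest of the network looks like. To our knowledge, neither characterization was known before. Section 2 gives the model and a procedure, Section 3 states the theorems, and Section 4 contains examples. The proofs are in the Appendix.

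\section{Method}

\subsection{Data and Model}

Let $Q_\tau(Y|Z)=\inf\{y:P(Y\le y|Z)\ge\tau\}$. We say that $Y|Z$ is \emph{linear} if, for every $\tau\in(0,1)$,
\begin{equation}\label{lin}
Q_\tau(Y|Z)=\gamma_0(\tau)+Z^{\rm T}\gamma(\tau)\quad\text{almost surely}.
\end{equation}
When $(Y,Z)$ has a density, the \emph{coefficient curve} $\tau\mapsto(\gamma_0(\tau),\gamma(\tau))$ is unique, injective and left-continuous. For \eqref{lin} it suffices that $P\{Y\le\ell_\tau(Z)|Z\}=\tau$, with $\ell_\tau$ affine, on a dense set of levels, because then $Q_\tau=\sup_{\tau'<\tau}\ell_{\tau'}(Z)$.

Two real variables $X,Y$ form a \emph{reversible pair} if they have a joint density, are dependent, and both $Y|X$ and $X|Y$ are linear.

Now let $X_1,\ldots,X_p$ be the expression levels of $p$ genes. An ordering of the genes is \emph{valid} if each gene is linear given its predecessors. Equivalently, the joint law is generated recursively by
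\begin{equation}\label{sem}
X_j=\gamma_{j0}(U_j)+\sum_{k\text{ before }j}\gamma_{jk}(U_j)X_k ,
\end{equation}
where the $U_j$ are independent uniform variables and the right side is increasing in $U_j$. The \emph{regulators} of $j$ are the genes $k$ with $\gamma_{jk}\not\equiv0$. If the true mechanism has the form \eqref{sem}, then the features of it that the joint law identifies are those shared by all valid orderings.

\subsection{Implementation}

Fix $1\le s\le p$. We measure the lack of fit of a regression by
\begin{equation}\label{Delta}
\Delta_\tau(Y|Z)=\inf_\ell\ \sup_H\ \bigl|\E\bigl[\{I(Y\le\ell(Z))-\tau\}\,I(Z\in H)\bigr]\bigr| .
\end{equation}
Here $\ell$ is an affine function of at most $s$ coordinates, and $H$ is an open or closed half-space involving at most $4s$ coordinates. Similar criteria were used by He and Zhu (2003) and Escanciano (2006). Let $\hat\Delta_\tau$ be the sample version based on $n$ independent observations. Start with $S=\{1,\ldots,p\}$.

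\medskip\noindent
{\bf Step 1:} Compute $\sup_\tau\hat\Delta_\tau(X_j|X_{S\setminus\{j\}})$ for each $j\in S$.\\
{\bf Step 2:} Place a minimizing $j$ last among the genes in $S$, and delete it from $S$.\\
{\bf Step 3:} Repeat until one gene is left.
\medskip

Successive removal of terminal nodes follows Peters et al.\ (2014). Once the ordering is found, a selection method such as Het-QR can be applied to each gene and its predecessors.

\section{Theoretical Properties}

We use the following conditions. In (L2) and (L3), $X$ and $Y$ are two of the genes and $Z$ collects the others.

\renewcommand{\labelenumi}{(L\arabic{enumi})}
\begin{enumerate}
\item The variables have a joint Lebesgue density.
\item At two levels, $Q_{\tau_1}(Y|X,Z)=q_1(Z)$ and $Q_{\tau_2}(Y|X,Z)=q_2(Z)+\gamma X$, where $\gamma\ne0$ and $q_1,q_2$ are affine functions of at most $s$ coordinates.
\item The conditional density of $Y$ given $(X,Z)$ is at least $K_1>0$ within distance $K_2>0$ of $Q_{\tau_2}(Y|X,Z)$. The conditional density of $X$ given $Z$ is at most $K_3$.
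\end{enumerate}

Condition (L2) is heterogeneous sparsity in its simplest form. The main results, Theorems 2 and 3, need only (L1). In particular, they allow coefficient functions with kinks and jumps. Put $\tau_*=\min(\tau_1,1-\tau_1)$.

\medskip
{\sc Theorem 1.}
{\it Under (L1) and (L2), there is no $\tau\in(0,1)$ at which $Q_\tau(X|Y,Z)$ is affine. If (L3) also holds, then}
\[
\Delta_{1/2}(X|Y,Z)\ \ge\ \delta_0:=\tfrac18\,\tau_*K_1\min\{K_2,\ |\gamma|/(4K_3)\}.
\]

Thus a single zero rules out the reverse regression, by a margin proportional to the effect size when the effect is small. Coefficients that merely vary with $\tau$ do not always do so, and we now determine the exceptions. For $\alpha,\beta,\nu\ge0$ with $\alpha+\nu>0$, and real $\epsilon,\lambda,m_1,m_2$, let
\begin{gather*}
A(x)=x(\alpha+\epsilon x),\qquad C(y)=y(\beta+\epsilon y),\\
I_X=\{x>0:A(x)>0\},\qquad I_Y=\{y>0:C(y)>0\}.
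\end{gather*}
Call the parameters \emph{admissible} if there are probability densities $g$ on $I_X$ and $h,k$ on $I_Y$ such that
\begin{gather}
(Ag)'=(m_1-\lambda x)g,\qquad (Ch)'=(m_2-\lambda y)h,\label{pearson}\\
\frac{k'(w)}{k(w)}=\frac{h'(w)}{h(w)}-\frac{m_1}{\nu+\alpha w}.\label{noise}
\end{gather}

{\sc Theorem 2.}
{\it A pair $(X,Y)$ is reversible if and only if one of the following holds.

(a) It is nondegenerate bivariate normal with nonzero correlation.

(b) After translations, sign changes and possibly an exchange of the two variables,
\begin{equation}\label{normalform}
Y=W+\frac{W(\beta+\epsilon W)}{\nu+\alpha W}\,X ,
\end{equation}
where the parameters are admissible and $X\sim g$, $W\sim k$ are independent. In this case $Y\sim h$.

In every reversible pair, either all quantile lines of both regressions are tangent to one nondegenerate conic, or the lines of each regression are concurrent or parallel.}
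\medskip

The seven parameters matter only up to a common factor, so with the two translations the exceptions have eight parameters. Equations \eqref{pearson} say that the margins are Pearson laws.

To state the result for networks, let $X,Y$ be adjacent in a valid ordering and let $Z$ be the genes before them. Swapping $X$ and $Y$ is called \emph{trivial} if they are independent given $Z$. It is called \emph{exceptional} if
\begin{equation}\label{homothety}
(X,Y)=\mu(Z)+\sigma(Z)\,(X_0,Y_0),
\end{equation}
where the vector $\mu$ and the scalar $\sigma$ are affine, $\sigma(Z)>0$, and $(X_0,Y_0)$ is a reversible pair independent of $Z$.

\medskip
{\sc Theorem 3.}
{\it Assume (L1), and let $\pi$ be a valid ordering.

(a) An ordering is valid if and only if it is obtained from $\pi$ by a sequence of trivial and exceptional swaps.

(b) If $X_j$ is linear given all the other genes, then moving $j$ to the end of $\pi$ gives a valid ordering.

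(c) Suppose that, under $\pi$, some slope $\gamma_{jk}$ of gene $j$ vanishes at three levels but not identically. Then $j$ has the same regulators and the same coefficient functions in every valid ordering. The same holds whenever the coefficient curve of $j$ is not an analytic arc of a line or of a plane conic.}
\medskip

Part (a) is the analogue, for linear quantile models, of the description of Markov equivalence by covered edge reversals (Chickering, 1995). Part (c) places no condition on the other genes, whose network may well be unidentified. Heterogeneous sparsity of one coefficient on an interval of levels identifies \emph{all} regulators of the gene, including those with constant effects.

\medskip
{\sc Theorem 4.}
{\it (a) Assume (L1)--(L3), and let $Q_{1/2}(Y|X,Z)$ be an affine function of at most $s$ coordinates. There is a universal constant $K$ such that, if $t>0$ and $n\delta_0^2\ge K\{s\log(ep)+t\}$, then
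\[
P\bigl\{\hat\Delta_{1/2}(Y|X,Z)<\hat\Delta_{1/2}(X|Y,Z)\bigr\}\ge1-e^{-t}.
\]
(b) Fix a law that satisfies (L1) and has a valid ordering, and take $s=p$. The procedure of Section 2.2 returns a valid ordering with probability tending to one exponentially fast in $n$.}
\medskip

Part (a) allows $p>n$. With fixed levels and fixed constants in (L3), and $s\log p=o(n)$, an effect of order $(s\log p/n)^{1/2}$ is enough to be oriented. This is the usual order of the estimation error in sparse quantile regression.

\section{Examples}

We first look at the exceptions. Up to scale, the margins in Theorem 2(b) are as follows.

\begin{center}
\begin{tabular}{ll}
\hline
Parameters & Margins\\ \hline
$\epsilon<0$ & both beta\\
$\epsilon=0$ & both gamma\\
$\epsilon>0$, $\alpha\beta>0$ & both beta prime\\
$\epsilon>0$, exactly one of $\alpha,\beta$ zero & beta prime and inverse gamma\\
$\epsilon>0$, $\alpha=\beta=0$ & both inverse gamma\\ \hline
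\end{tabular}
\end{center}

The slope in \eqref{normalform} is affine in $W$ exactly when $\nu=0$ or $\epsilon\nu=\alpha\beta$. These cases include the gamma sums of Lukacs (1955) and the Dirichlet laws. In all other cases the conic is nondegenerate and the model is not of location-scale type. For example, $Y=W+W^2X$ corresponds to the Matsumoto--Yor property, and $Y=W+WX/(1+W)$ to the property of Hamza and Vallois (2016). We do not claim such independence properties as new. The main content of Theorem 2 is that nothing else can occur.

Taking $\alpha=\beta=m_1=m_2=1$, $\epsilon=-1$, $\lambda=2$ and $\nu>0$ gives the symmetric copula density
\[
f(x,y)=\frac{\{(x-y)^2+2\nu(x+y-2xy)+\nu^2\}^{-1/2}}{\log(1+1/\nu)},\qquad 0<x,y<1 .
\]
Its slope is $w(1-w)/(\nu+w)$ with $w=\nu\{(1+1/\nu)^\tau-1\}$. This tends to zero as $\tau\to0$ and as $\tau\to1$. Hence the zero in Theorem 1 must occur at an interior level.

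A reversible pair with constant slope has a normal or a gamma error, up to sign and shift. By Theorem 3(a), a linear network with independent errors of any other absolutely continuous type is therefore identified within the whole class \eqref{sem}.

Theorem 1 also restricts undirected models. If every gene is linear given all the others, then each slope is either identically zero or never zero. Node-wise linear quantile regressions with heterogeneous sparsity are thus incompatible with every joint density.

Finally, consider the glioma analysis of He et al.\ (2016, Table 7). Seven of the twelve selected genes have an estimated coefficient that is zero at one level and nonzero at another: SDHA, CDKN2C, DLL3, EGFR, LTF, TAGLN and TMEM100. If the fitted model and its zeros are correct in the population, then none of these genes has a linear quantile, at any level, given PDGFRA and the remaining genes. Penalized zeros need not be population zeros, so this is a prediction that can be checked with \eqref{Delta}. We have not reanalyzed the data.

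\section{Discussion}

We have determined when a linear quantile regression can be reversed, and which parts of a recursive linear quantile network are identified. The results give a precise sense in which heterogeneous sparsity carries information about mechanism.

The causal reading requires model \eqref{sem}, which excludes feedback and unmeasured common causes. Theorems 2 and 3 use linearity at all levels, whereas Theorem 1 uses only two. The criterion \eqref{Delta} involves a combinatorial search, and we claim neither computational efficiency nor optimality of the sample size in Theorem 4. A fast procedure that orders a whole network when $p>n$ remains to be developed.

\section*{Appendix}

Throughout, $K$ denotes a constant that may change from line to line.

\subsection*{A single zero coefficient}

{\sc Proof of Theorem 1.}\quad
For the first assertion we may take $s=p$. Fix $\tau$ and an affine function $\ell(Y,Z)$ allowed in \eqref{Delta}, and let $\delta$ be the corresponding supremum over $H$. Write $\ell=r(Z)+d\{Y-q_1(Z)\}$. Let $F,F_0,H_1,H_2$ be the indicators of
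\[
X\le\ell,\qquad X\le r(Z),\qquad Y\le q_1(Z),\qquad Y\le q_2(Z)+\gamma r(Z).
\]
The last two events and their complements are allowed half-spaces, so $|\E(F-\tau)(H_m-\tau_m)|\le\delta$ for $m=1,2$.

The product $(F_0-F)(H_1-\tau_1)$ has the sign of $d$ wherever it is nonzero, and its modulus is at least $\tau_*|F-F_0|$. Also $\E(F_0-\tau)(H_1-\tau_1)=0$, since $\E(H_1|X,Z)=\tau_1$. Hence
\begin{equation}\label{wedge}
\tau_*\,\E|F-F_0|\le\delta .
\end{equation}
Let $\psi=\E(H_2|X,Z)$. The product $(F_0-\tau)(\psi-\tau_2)$ has the sign of $\gamma$ wherever it is nonzero. Therefore
\begin{equation}\label{psi}
\min(\tau,1-\tau)\,\E|\psi-\tau_2|\le|\E(F_0-\tau)(H_2-\tau_2)|\le\delta+\delta/\tau_*\le2\delta/\tau_* .
\end{equation}

If $\ell=Q_\tau(X|Y,Z)$, then $\delta=0$, so $\E F_0=\tau$ and $\psi=\tau_2$ almost surely. But $\psi<\tau_2$ on the event $\gamma\{X-r(Z)\}>0$, which has probability $\tau$ or $1-\tau$. This contradiction proves the first assertion.

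Under (L3), $|\psi-\tau_2|\ge K_1\min\{K_2,|\gamma|\,|X-r(Z)|\}$, and $|X-r(Z)|\ge1/(4K_3)$ with probability at least $1/2$. Substituting in \eqref{psi} with $\tau=1/2$ gives $\delta\ge\delta_0$. \hfill$\Box$

\subsection*{Classification of reversible pairs}

Let $(X,Y)$ be a reversible pair with density $f$ and marginal densities $g,h$. Write
\[
Q_u(Y|X)=a(u)+b(u)X,\qquad Q_v(X|Y)=c(v)+d(v)Y .
\]
Let $I_X,I_Y,R$ be the interiors of the convex hulls of the supports of $X$, $Y$ and $(X,Y)$. We call $\{y=a(u)+b(u)x,\ x\in I_X\}$ a \emph{forward leaf} and $\{x=c(v)+d(v)y,\ y\in I_Y\}$ a \emph{backward leaf}.

Lemma 1 gains smoothness by averaging, a standard device for functional equations (J\'arai, 2005). Lemma 2 is in the spirit of the algebraization theorems for webs of lines (Pereira and Pirio, 2015), but does not use them.

\medskip
{\sc Lemma 1.}
{\it Each family of leaves partitions $R$. The functions $a,b,c,d$ are analytic on $(0,1)$, and $f,g,h$ have positive analytic versions on $R,I_X,I_Y$. If $u,v$ are the levels of the leaves through $(x,y)\in R$, then $b(u)d(v)\ne1$ and
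\begin{equation}\label{basic}
f=\frac{g(x)}{J_1}=\frac{h(y)}{J_2},\qquad J_1=a'(u)+b'(u)x,\quad J_2=c'(v)+d'(v)y .
\end{equation}
The functions $b$ and $d$ have no zeros and have the same sign.}

\medskip
{\sc Proof of Lemma 1.}\quad
\emph{Step 1: Lipschitz coordinates.}
The conditional laws are continuous. So two forward leaves are strictly ordered at $P_X$-almost every $x$, and hence at every $x\in I_X$. Fix $x_0\in I_X$, label each leaf by its height $t_1$ at $x_0$, and write $\bar b(t_1)$ for its slope. The difference quotients of $\bar b$ lie in the compact interval
\[
\{\omega:\ 1+\omega(x-x_0)\ge0\text{ for all }x\in I_X\},
\]
which contains $0$. Extend $\bar b$ to $\mathbb R$ by continuity, by linear interpolation across gaps, and by constants outside. This preserves the bound on the difference quotients. Thus $y=t_1+\bar b(t_1)(x-x_0)$ defines locally bi-Lipschitz coordinates $(x,t_1)$ on $I_X\times\mathbb R$. In this proof the added lines also count as leaves.

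The label $T_1$ of $(X,Y)$ is independent of $X$ and has a density $k_1$. Define $y_0,\bar d,t_2,T_2,k_2$ in the same way for the backward leaves. Almost everywhere on $I_X\times I_Y$,
\begin{equation}\label{rough}
f=g(x)k_1(t_1)/j_1=h(y)k_2(t_2)/j_2 .
\end{equation}
Here $j_1=1+\bar b'(t_1)(x-x_0)$ and $j_2=1+\bar d'(t_2)(y-y_0)$ are locally bounded away from $0$ and $\infty$. The union of the forward leaves with $0<P(T_1\le t_1)<1$ is open and convex, has probability one, and lies in the convex hull of the support. It therefore equals $R$. The same holds for the backward leaves.

\emph{Step 2: transversality.}
Suppose a forward leaf in $R$ is horizontal. Then $P(Y\le y_1|X)=\tau_1\in(0,1)$ for some $y_1$, which is all that the proof of \eqref{wedge} used. Apply \eqref{wedge} with $\delta=0$ to each backward quantile line. It gives constants $r_v$ with $P(X\le r_v|Y)=v$ for all $v$, so $X$ and $Y$ are independent, a contradiction. Hence $\bar b\ne0$ on $R$, and likewise $\bar d\ne0$. Each has constant sign, namely that of ${\rm Cov}(\arctan X,\arctan Y)$.

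If $\bar b\bar d=1$ at a point of $R$, then one line $y=\ell(x)$ is a leaf of both families. The event $Y<\ell(X)$ then has probability in $(0,1)$, is independent of $X$, and is independent of $Y$. So $\arctan Y-\arctan\ell(X)$ has the same conditional mean on this event as on its complement, which is impossible.

It follows that any two of $x,y,t_1,t_2$ are bi-Lipschitz coordinates near any point of $R$.

\emph{Step 3: positivity.}
Work in a small box around a point $(x_*,y_*)\in R$ of the support. For bounded measurable $\chi$, the map $x\mapsto\chi(t_i(x,\cdot))$ is continuous into $L^1$. This follows by approximating $\chi$ with continuous functions, since the maps $t_i(x,\cdot)$ are uniformly bi-Lipschitz. Thus the vertical sections of a set defined by separate conditions on $y,t_1,t_2$ have a length that is continuous in $x$.

By \eqref{rough}, the sets $\{k_1>0\}$ and $\{hk_1k_2>0\}$ have sections of equal length for almost every $x$ with $g(x)>0$, and hence at $x_*$. The first length is positive at $x_*$, because $t_1(x_*,y_*)$ lies in the support of $T_1$. So, for some $N$, the set where $h,k_1,k_2$ all lie in $[1/N,N]$ has sections of positive length for all $x$ near $x_*$. By \eqref{rough}, $\log g$ is essentially bounded near $x_*$. By symmetry, so is $\log h$ near $y_*$.

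Now \eqref{rough} gives $K^{-1}k_2(t_2)\le k_1(t_1)\le Kk_2(t_2)$ for almost all nearby $(t_1,t_2)$. Hence $\log k_1$ and $\log k_2$ are locally essentially bounded too. The support is therefore open and closed in $R$, and so contains $R$. In particular, every leaf in $R$ is a quantile line, and $u$ is a locally bi-Lipschitz function of $t_1$.

\emph{Step 4: analyticity.}
Choose smooth functions $\phi_N$, supported in a fixed small interval around $y_*$, with $\int\phi_N=1$ and $|\phi_N^{(i)}|\le K(KN)^i$ for $i\le N$ (H\"ormander, 1983, Sections 1.3--1.4). By \eqref{rough}, for almost all $x$ near $x_*$,
\[
\log g(x)={\rm const}+\int\phi_N(y)\log\frac{k_2}{j_2}\,\dd y-\int\phi_N(y)\log\frac{k_1}{j_1}\,\dd y .
\]
Change the variable to $t_2$ in the first integral and to $t_1$ in the second. The Jacobians are $j_2/|\bar d|$ and $j_1$. For fixed $t_i$, both $y$ and $j_i$ are affine in $x$ with bounded coefficients, and $j_i$ is bounded away from zero. Differentiating under the integrals gives $|(\log g)^{(N)}|\le(KN)^N$ for every $N\ge1$. Hence $g$ is analytic, and so is $h$.

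Choose two nearby backward leaves, with slopes $d_1,d_2$, on which \eqref{rough} holds almost everywhere. On each of them $j_1/k_1=gj_2/(hk_2)$ is analytic, since $k_2$ is constant and $j_2$ is affine there. Let $x_i(u)$ be the abscissa at which the forward leaf $u$ meets the $i$th of them. Then $b(u)$ is a rational function of $(x_1,x_2)$, and almost everywhere
\[
x_i'(u)=\frac{d_i}{1-b(u)d_i}\cdot\frac{j_1}{k_1},\qquad i=1,2,
\]
with the last factor evaluated at the $i$th intersection. This is an analytic autonomous system, so its Lipschitz solution is analytic. Thus $a,b$ are analytic, and likewise $c,d$. Finally $J_i=j_i/k_i$, which gives \eqref{basic}. \hfill$\Box$

\medskip
The line through $(x,y)$ with direction $(\xi,\eta)$ has homogeneous coordinates $(\xi,\eta,x\eta-y\xi)$ in the dual plane. A quadratic equation in these coordinates has the form
\begin{equation}\label{conic}
A(x)\eta^2-(2\epsilon xy+\beta x+\alpha y+\nu)\,\xi\eta+C(y)\xi^2=0,
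\end{equation}
with $A=\epsilon x^2+\alpha x+A_0$ and $C=\epsilon y^2+\beta y+C_0$. A \emph{pencil} is a family of concurrent or parallel lines.

We shall use $M=\partial_x\partial_y\log f$. Since $u_y=1/J_1$ and $u_x=-b/J_1$, differentiating \eqref{basic} gives
\begin{equation}\label{M}
M=\frac{P_1}{J_1^4}=\frac{P_2}{J_2^4},\qquad
P_1=-b''J_1^2+(2b'\dot J_1+b\ddot J_1)J_1-2b\dot J_1^2 .
\end{equation}
Here $\dot J_1=a''+b''x$ and $\ddot J_1=a'''+b'''x$, and $P_2$ is defined symmetrically. For fixed $u$, $P_1$ has degree at most two in $x$. For fixed $v$, $P_2$ has degree at most two in $y$.

\medskip
{\sc Lemma 2.}
{\it Either both families of leaves are pencils, or both lie on one irreducible conic in the dual plane. In both cases all leaves satisfy one nontrivial real equation \eqref{conic}, and}
\begin{equation}\label{factor}
A(x)=Nd,\qquad C(y)=Nb\qquad\text{\it on $R$, for a function $N$ without zeros.}
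\end{equation}

{\sc Proof of Lemma 2.}\quad
The forward family is a pencil if and only if $\kappa=a''b'-a'b''$ vanishes identically. Suppose that it is not a pencil. Call $u$ \emph{generic} if $b'(u)\kappa(u)\ne0$. The \emph{focal point} $F(u)=(x_F,y_F)$ is the point of the extended leaf where $J_1=0$, so $x_F=-a'/b'$. At this point $\dot J_1=\kappa/b'\ne0$, and hence $P_1\ne0$. Thus the rational function $P_1/J_1^4$ has a pole of exact order four on a generic leaf. Also $F'=-(\kappa/b'^2)(1,b)$ with $b$ nonconstant, so any given line contains $F(u)$ for at most countably many $u$.

Identify $\ell=(c,d)\in\mathbb C^2$ with the complex line $x=c+dy$. It meets the extended leaf $u$ at height $y_\ell(u)=(a+bc)/(1-bd)$. Let $M_\ell(u)$ be the value of $P_1/J_1^4$ at this intersection. We have $y_\ell'=J_1/(1-bd)$, and $y_\ell$ is not constant because the leaves are not concurrent. So $y_\ell$ and $M_\ell$ are well-defined meromorphic functions of $u\in(0,1)$.

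For $m=2,4$, let $V_m$ be the set of $\ell$ such that
\begin{equation}\label{Vm}
M_\ell\,L(y_\ell)^m=T(y_\ell)\quad\text{identically in }u
\end{equation}
for some polynomials $L\ne0$ and $T$ with $\deg L\le1$ and $\deg T\le m-2$. These sets are Zariski closed. To see this, multiply the left side by a scalar $t_0$ and clear denominators. The resulting equations, one for each $u$, define a closed set of points $(\ell,[L],[t_0:T])$ in $\mathbb C^2\times\mathbb P^1\times\mathbb P^{m-1}$. On this set $t_0\ne0$, because $y_\ell$ is not constant. Its projection $V_m$ is closed by the main theorem of elimination theory.

Let $\Gamma\subset\mathbb C^2$ be the Zariski closure of the backward leaves. It is irreducible, since they form an analytic arc. By \eqref{M} and analytic continuation in $u$, each backward leaf lies in $V_4$, with $L=J_2$. Hence $\Gamma\subset V_4$.

Call $\ell$ a \emph{secant} if, for some generic $u_0$, it passes through $F(u_0)$ and differs from the leaf $u_0$. Then $1-b(u_0)d\ne0$ and $y_\ell'(u_0)=0$. Along $\ell$, the derivative of $J_1$ at $u_0$ is therefore $\dot J_1\ne0$. So $y_\ell-y_F(u_0)$ has a double zero at $u_0$, while $M_\ell$ has a pole of exact order four. If \eqref{Vm} holds with $m=4$, then $T/L^4$ must have a pole of exact order two at $y_F(u_0)$. This forces
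\begin{equation}\label{secant}
L\propto y-y_F(u_0),\qquad T\propto L^2 .
\end{equation}
Thus every secant in $\Gamma$ lies in $V_2$.

Suppose that the backward family is a pencil. Then all $J_2$ are proportional to one polynomial $L_0$. This is $y$ minus the ordinate of the vertex, or $1$ if the vertex is at infinity. The closure argument with $L=L_0$ held fixed shows that \eqref{Vm} holds with $m=4$ and $L=L_0$ for every line in $\Gamma$. Choose a generic $u_0$ such that $L_0(y_F(u_0))\ne0$ and the leaf $u_0$ misses the vertex. The line joining the vertex to $F(u_0)$ is a secant in $\Gamma$, and this contradicts \eqref{secant}.

So the backward family is not a pencil. By the first paragraph, $P_2/J_2^4$ has a pole of order four on a generic backward leaf, and hence $\Gamma\not\subset V_2$. The secants are Zariski dense in $\mathbb C^2$, so $\Gamma\neq\mathbb C^2$. Thus $\Gamma$ is a curve, and it contains only finitely many secants. Its projective closure $\bar\Gamma$ has only finitely many further points.

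Consequently, for all but countably many $u_0$, no line of $\bar\Gamma$ other than the leaf $u_0$ passes through $F(u_0)$. The lines through $F(u_0)$ form a line in the dual plane, which must meet $\bar\Gamma$. So these forward leaves lie on $\bar\Gamma$, and by continuity all forward leaves do.

Choose such a $u_0$ at a smooth point of $\bar\Gamma$. Then $u$ is a local parameter there. The function $a(u)+b(u)x_F(u_0)-y_F(u_0)$ vanishes at $u_0$ to exact order two, since $J_1=0$ and $\dot J_1\ne0$. By B\'ezout's theorem, $\bar\Gamma$ has degree two. Its equation can be taken real, since it contains a real arc.

The same argument applies with the two families exchanged. If both are pencils, we take the product of their two linear equations.

At a point of $R$, the quadratic form in \eqref{conic} vanishes in the distinct directions $(1,b)$ and $(d,1)$. It therefore equals $N(\eta-b\xi)(d\eta-\xi)$, which gives the identities in \eqref{factor}. If $N=0$, then every line through the point satisfies \eqref{conic}, so the point is the vertex of one of two pencils. This is impossible, because leaves of one family are disjoint in $R$. \hfill$\Box$

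\medskip
Now regard $b$ and $d$ as functions of $(x,y)$. Put $D_1=\partial_x+b\,\partial_y$, $D_2=\partial_y+d\,\partial_x$, $G=g'/g$ and $H=h'/h$. Differentiating \eqref{basic} along the leaves gives
\begin{equation}\label{transport}
D_1\log f=G(x)-b_y,\qquad D_2\log f=H(y)-d_x .
\end{equation}

{\sc Lemma 3.}
{\it Let two transversal smooth families of lines partition a convex open set and satisfy \eqref{factor}, with $b,d\ne0$. For smooth $G$ and $H$, the system \eqref{transport} has a solution if and only if $(AG)'(x)=(CH)'(y)$ on that set.}

\medskip
{\sc Proof of Lemma 3.}\quad
The leaves are straight, so $b_x=-bb_y$ and $d_y=-dd_x$. It follows that
\begin{gather*}
[D_1,D_2]=(d_x+db_y)D_1-(b_y+bd_x)D_2,\\
D_1d_x=(1-bd)d_{xx}-bd_x^2,\qquad D_2b_y=(1-bd)b_{yy}-db_y^2 .
\end{gather*}
The integrability condition of \eqref{transport} therefore reads
\[
bH'-dG'+(1-bd)(b_{yy}-d_{xx})=(d_x+db_y)G-(b_y+bd_x)H .
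\]
Differentiating $\log|d/b|=\log|A(x)|-\log|C(y)|$ in $x$, in $y$, and in both gives
\[
N(d_x+db_y)=A',\qquad N(b_y+bd_x)=C',\qquad b_{yy}=d_{xx}.
\]
After multiplication by $N$, the condition becomes $CH'-AG'=A'G-C'H$. \hfill$\Box$

\medskip
{\sc Proof of Theorem 2.}\quad
The geometric assertion is Lemma 2.

\emph{Necessity.} By Lemma 3, $(AG)'$ and $(CH)'$ equal one constant. Since $A''=C''$, equations \eqref{pearson} hold, with a common $\lambda$, for the polynomials $A,C$ of \eqref{conic}. Changing the signs of $Y$ and of \eqref{conic} if necessary, assume $b,d,N>0$. Then $A>0$ on $I_X$ and $C>0$ on $I_Y$. The leaves lie in $I_X\times I_Y$, so $I_X$ is bounded below (above) if and only if $I_Y$ is.

Suppose that $I_X=I_Y=\mathbb R$. Disjointness of the leaves makes $b$ and $d$ constant, and $R=\mathbb R^2$. By \eqref{factor}, $A$ and $C$ are constant, so $G$ and $H$ are affine. By \eqref{transport}, $\log f$ is quadratic. This is case (a).

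Otherwise we change both signs if necessary and translate, so that $\inf I_X=\inf I_Y=0$. Then $a$ is nondecreasing and $a(0+)=0$. Being analytic, it is either identically zero, or positive and strictly increasing. The same holds for $c$. They cannot both vanish, since the families have no common leaf. After a possible exchange, $a$ is strictly increasing.

For $y$ in the range of $a$, the horizontal section of $R$ starts at $x=0$. Hence the backward leaves converge to the $y$-axis as $v\to0$. This axis then satisfies \eqref{conic}, so $A(0)=0$. If $c>0$, the symmetric argument gives $C(0)=0$. If $c\equiv0$, then all lines through the origin satisfy \eqref{conic}, and again $C(0)=0$. When the intervals are bounded, the same reasoning applies at their upper endpoints. Thus $A,C,I_X,I_Y$ are as in Section 3, with $\alpha,\beta\ge0$.

At the point $(0,a)$ and in the direction $(1,b)$, equation \eqref{conic} says that $(\nu+\alpha a)b=C(a)>0$. Hence $\nu\ge0$, $\alpha+\nu>0$, and
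\[
b=\varphi(a),\qquad\varphi(w)=C(w)/(\nu+\alpha w).
\]
This gives \eqref{normalform}, with $W=a(u(X,Y))$ independent of $X$. The range of $a$ is all of $I_Y$. Otherwise $R$ would lie below the line $y=w_1+\varphi(w_1)x$ for some $w_1\in I_Y$, whereas every point $(0,y)$ with $y\in I_Y$ is in the closure of $R$.

With $k$ the density of $W$ and $y=w+\varphi(w)x$, we have
\begin{equation}\label{density}
f=g(x)k(w)/\{1+\varphi'(w)x\}.
\end{equation}
Let $x\to0$ with $w$ fixed. The function $N=C(y)/\varphi(w)$ is analytic across $x=0$, where it equals $\nu+\alpha w$. Since $d=A/N$, we get $d\to0$, and \eqref{pearson} gives $dG+d_x\to m_1/(\nu+\alpha w)$. The second equation in \eqref{transport} therefore tends to \eqref{noise}. This is case (b).

\emph{Sufficiency.} Case (a) is classical. In case (b), for $x\in I_X$ and $w\in I_Y$,
\[
(\nu+\alpha w)^2\{1+\varphi'(w)x\}=\nu^2+\beta\nu x+(\alpha+\epsilon x)(2\nu w+\alpha w^2)>0 .
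\]
Letting $w$ tend to the endpoints of $I_Y$, we see that the lines $y=w+\varphi(w)x$, $x\in I_X$, partition the convex set
\[
R=I_X\times I_Y\ \text{ if }\nu>0,\qquad R=(I_X\times I_Y)\cap\{\alpha y>\beta x\}\ \text{ if }\nu=0 .
\]
A second family of lines, each taken over all $y\in I_Y$, also partitions $R$. If $\nu>0$, it consists by symmetry of $x=t+A(t)y/(\nu+\beta t)$ with $t\in I_X$. If $\nu=0$, it consists of $x=ty$ with $t>0$ and $\beta t<\alpha$.

Both families satisfy \eqref{conic}. They have no common line, because the $y$-intercepts are positive in the first family and nonpositive in the second. So \eqref{factor} holds with $N=C/b>0$. By \eqref{pearson} and Lemma 3, the system \eqref{transport} has a positive solution $f$ on $R$.

The first equation of \eqref{transport} says that $f$ has the form \eqref{density}, with some function in place of $k$. The limit computed above shows that this function satisfies \eqref{noise}. Hence, after normalization, $f$ is the density of the pair \eqref{normalform}. In the same way, the second equation says that $Y$ has density $h$ and is independent of the label $t$. Since $x$ is increasing in $t$ and affine in $y$, $X|Y$ is linear. The pair is dependent because $\varphi>0$. \hfill$\Box$

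\subsection*{Networks}

We first note that, for a reversible pair, $(u,v)$ maps $R$ diffeomorphically onto
\begin{equation}\label{O}
O=\{(u,v)\in(0,1)^2:\ b(u)d(v)<1\}.
\end{equation}
This is clear in the normal case. Otherwise use the normalization of the last proof. Two leaves meet in $R$ exactly when the increasing map $y\mapsto a+b(c+dy)$ of $I_Y$ into itself has a fixed point. This map moves the endpoint $0$ inward, because $a+bc>0$. By symmetry it also moves a finite upper endpoint inward. So it has a fixed point in $I_Y$ exactly when $bd<1$.

\medskip
{\sc Lemma 4.}
{\it Let $(X,Y,Z)$ have a density, and let $Y|(X,Z)$ and $X|(Y,Z)$ be linear. Then either $X$ and $Y$ are independent given $Z$, or \eqref{homothety} holds. In both cases $X|Z$ and $Y|Z$ are linear.}

\medskip
{\sc Proof of Lemma 4.}\quad
The last assertion follows from the first. If the slope of $X$ vanishes identically, we have conditional independence. Otherwise, for almost every $z$, the conditional law given $Z=z$ is that of a reversible pair. Its slopes $b,d$ do not depend on $z$, and its intercepts $a_z,c_z$ are affine in $z$. This holds first at rational levels, and then at all levels by Lemma 1. Evaluating at affinely independent values of $z$ shows that all coefficient functions are analytic.

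The set $O$ in \eqref{O} does not depend on $z$. For fixed $(u,v)\in O$, the intersection $(x_z,y_z)$ of the two leaves is affine in $z$. Hence $J_1,J_2$ are linear forms in $(1,z)$, and $P_1,P_2$ are quadratic forms in $(1,z)$. By \eqref{M},
\[
P_1J_2^4=P_2J_1^4
\]
on a set of $z$ of positive Lebesgue measure, and so identically. We claim that $J_1/J_2$ does not depend on $z$.

Suppose first that $P_1$ does not vanish identically in $(u,v,z)$. Then it is a nonzero quadratic form for a dense set of $(u,v)$. If $J_1$ and $J_2$ were not proportional, unique factorization would force $J_1^4$ to divide $P_1$. This is impossible, so the claim follows by continuity.

Suppose next that $P_1\equiv0$. Then each conditional density is a function of $x$ times a function of $y$ on its support. The support cannot be a product of intervals, so the pair has the normal form \eqref{normalform} with $\nu=0$. In that form $c\equiv0$ and $b=(\beta+\epsilon a)/\alpha$. If $b$ is not constant, then $a$ is proportional to $b-b(0+)$. If $b$ is constant, then $M=-b(\log k)''=0$, so $W$ is exponential and $a$ is proportional to $\log(1-u)$.

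One of the finitely many choices of sign changes and exchange gives the normal form for a set of $z$ of positive measure. For these $z$, the two families of leaves are therefore determined by $(b,d)$, up to a translation and a common dilation. These maps do not change $J_1/J_2$. A rational function that is constant on a set of positive measure is constant, so the claim holds in this case too.

Fix a value $z_0$ for which the conditional law is as above, and put
\[
\sigma=J_1(z)/J_1(z_0)=J_2(z)/J_2(z_0)>0 .
\]
On $O$ we have
\[
(1-bd)\,\dd x_z=d\,J_1\,\dd u+J_2\,\dd v,\qquad(1-bd)\,\dd y_z=J_1\,\dd u+b\,J_2\,\dd v .
\]
Thus $\dd x_z=\sigma\,\dd x_{z_0}$ and $\dd y_z=\sigma\,\dd y_{z_0}$. Taking exterior derivatives shows that $\sigma$ is constant on the connected set $O$. Hence $(x_z,y_z)=\mu(z)+\sigma(z)(x_{z_0},y_{z_0})$. Here $\sigma$ is affine by its definition, and so $\mu$ is affine too.

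This map preserves both conditional distribution functions $u$ and $v$. Two positive densities on a convex open set with the same conditionals are equal, since their ratio is both a function of $x$ and a function of $y$. So the map carries the conditional law at $z_0$ to that at $z$, which is \eqref{homothety}. \hfill$\Box$

\medskip
{\sc Proof of Theorem 3.}\quad
We begin with (b). Number the genes according to $\pi$. For $m>j$, let $Z_m$ consist of $X_1,\ldots,X_{m-1}$ without $X_j$. Then $X_m|(X_j,Z_m)$ is linear. By hypothesis, $X_j|(X_m,Z_m)$ is linear for $m=p$. Apply Lemma 4 for $m=p,p-1,\ldots,j+1$ in turn. At each step it shows that $X_j|Z_m$ and $X_m|Z_m$ are linear, and the first of these is the hypothesis for the next step. So moving $j$ to the end, one place at a time, passes only through valid orderings, and each swap is trivial or exceptional.

For (a), both kinds of swap clearly preserve validity. Conversely, let $\pi'$ be valid and let $j$ be its last gene. Move $j$ to the end of $\pi$ as above, and apply induction to the other $p-1$ genes.

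For (c), a swap does not change the regression of any gene other than the two involved. A trivial swap does not change those two either, apart from zero coefficients. Before an exceptional swap, by \eqref{homothety}, the two genes have conditional quantiles
\[
\mu_1(Z)+\sigma(Z)Q_\tau(X_0)\quad\text{and}\quad\mu_2(Z)+\sigma(Z)a(\tau)+b(\tau)\{X-\mu_1(Z)\},
\]
where $a,b$ belong to $(X_0,Y_0)$. By Lemmas 1 and 2, both coefficient curves are injective analytic arcs of a line or of an irreducible plane conic. On such an arc, each coordinate has at most two zeros or vanishes identically. So a gene as in (c) never takes part in an exceptional swap. By (a), its regression is the same in all valid orderings. \hfill$\Box$

\medskip
{\sc Proof of Theorem 4.}\quad
The events in \eqref{Delta}, over all choices of response and covariates, are intersections of at most two half-spaces, each involving at most $4s$ coordinates. They form a class of VC dimension at most $Ks\log(ep)$. For a class of VC dimension $V$, the expected uniform deviation of the empirical measure is at most $K(V/n)^{1/2}$ (Vershynin, 2018, Theorem 8.3.23). With the bounded differences inequality, this gives
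\begin{equation}\label{vc}
|\hat\Delta_\tau-\Delta_\tau|\le K[\{s\log(ep)+t\}/n]^{1/2}
\end{equation}
for all $\tau$ and all regressions simultaneously, with probability at least $1-e^{-t}$. In (a), $\Delta_{1/2}(Y|X,Z)=0$, so the assertion follows from Theorem 1.

For (b), we show that $\sup_\tau\Delta_\tau(Y|Z)=0$ if and only if $Y|Z$ is linear. Sufficiency is clear. Conversely, fix $\tau$ and take a minimizing sequence $\ell_i$ in \eqref{Delta}. Along a subsequence, $I(Y\le\ell_i(Z))$ converges almost surely. The limit is $I(Y\le\ell(Z))$ if the coefficients stay bounded, and $I(\ell(Z)>0)$ otherwise, with $\ell$ affine. By the Cram\'er--Wold theorem, the limit has conditional mean $\tau$ given $Z$. This excludes the second case, and in the first case gives $P\{Y\le\ell(Z)|Z\}=\tau$.

There are finitely many regressions, so the positive values of $\sup_\tau\Delta_\tau$ are bounded below by some $\delta_1>0$. By \eqref{vc}, all errors are less than $\delta_1/2$ outside an event of exponentially small probability. Outside that event, whenever the genes in $S$ have a valid ordering, Step 2 picks a gene that is linear given the rest of $S$. By Theorem 3(b), the rest again have a valid ordering. Induction completes the proof. \hfill$\Box$

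\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ali, A., Kolter, J.Z., Tibshirani, R.J., 2016. The multiple quantile graphical model. Advances in Neural Information Processing Systems 29.
\item Arnold, B.C., Castillo, E., Sarabia, J.M., 2001. Conditionally specified distributions: an introduction. Statistical Science 16, 249--274.
\item Chen, Y., Sun, X., Du, D., 2025. Causal discovery via quantile partial effect. arXiv:2509.12981.
\item Chickering, D.M., 1995. A transformational characterization of equivalent Bayesian network structures. Uncertainty in Artificial Intelligence 11, 87--98.
\item Darroch, J.N., Ratcliff, D., 1971. A characterization of the Dirichlet distribution. Journal of the American Statistical Association 66, 641--643.
\item Escanciano, J.C., 2006. A consistent diagnostic test for regression models using projections. Econometric Theory 22, 1030--1051.
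\item Hamza, M., Vallois, P., 2016. On Kummer's distribution of type two and a generalized beta distribution. Statistics \& Probability Letters 118, 60--69.
\item He, Q., Kong, L., Wang, Y., Wang, S., Chan, T.A., Holland, E., 2016. Regularized quantile regression under heterogeneous sparsity with application to quantitative genetic traits. Computational Statistics \& Data Analysis 95, 222--239.
\item He, X., Zhu, L.-X., 2003. A lack-of-fit test for quantile regression. Journal of the American Statistical Association 98, 1013--1022.
\item H\"ormander, L., 1983. The Analysis of Linear Partial Differential Operators I. Springer.
\item Immer, A., Schultheiss, C., Vogt, J.E., Sch\"olkopf, B., B\"uhlmann, P., Marx, A., 2023. On the identifiability and estimation of causal location-scale noise models. International Conference on Machine Learning 40.
\item J\'arai, A., 2005. Regularity Properties of Functional Equations in Several Variables. Springer.
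\item Koenker, R., Bassett, G., 1978. Regression quantiles. Econometrica 46, 33--50.
\item Koudou, A.E., Vallois, P., 2012. Independence properties of the Matsumoto--Yor type. Bernoulli 18, 119--136.
\item Lu, Y., Sun, W., 2025. Linear type conditional specifications for multivariate count variables. arXiv:2502.20227.
\item Lukacs, E., 1955. A characterization of the gamma distribution. Annals of Mathematical Statistics 26, 319--324.
\item Matsumoto, H., Yor, M., 2001. An analogue of Pitman's $2M-X$ theorem for exponential Wiener functionals, Part II. Nagoya Mathematical Journal 162, 65--86.
\item Pereira, J.V., Pirio, L., 2015. An Invitation to Web Geometry. Springer.
\item Peters, J., Mooij, J.M., Janzing, D., Sch\"olkopf, B., 2014. Causal discovery with continuous additive noise models. Journal of Machine Learning Research 15, 2009--2053.
\item Sasada, M., Uozumi, R., 2022. Yang--Baxter maps and independence preserving property. arXiv:2212.00963.
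\item Shimizu, S., Hoyer, P.O., Hyv\"arinen, A., Kerminen, A., 2006. A linear non-Gaussian acyclic model for causal discovery. Journal of Machine Learning Research 7, 2003--2030.
\item Tagasovska, N., Chavez-Demoulin, V., Vatter, T., 2020. Distinguishing cause from effect using quantiles: bivariate quantile causal discovery. International Conference on Machine Learning 37.
\item Vershynin, R., 2018. High-Dimensional Probability. Cambridge University Press.
\item Xia, X., Chen, L., Hu, Y., Li, C., 2026. Learning a directed acyclic graph with additive heteroscedastic errors. arXiv:2605.26515.
\item Zhang, K., Hyv\"arinen, A., 2009. On the identifiability of the post-nonlinear causal model. Uncertainty in Artificial Intelligence 25, 647--655.
\end{list}

\end{document}
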